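# Optimal Rates for Dual-Based Constrained Alignment of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately dual-based methods solve the constrained alignment problem for large language models (LLMs) when the model class represents policies only up to a parametrization gap $\nu$. Zhang et al. (2025) proved that a Lagrangian maximizer has reward and utility optimality gaps of order $\sqrt{\nu}$, assuming a locally strongly convex dual function. We reduce both gaps to order $\nu$ under weaker assumptions. Our method trains two models, whatever the number of constraints, and uses the second with a small probability to cancel the constraint error of the first. With $k$ models it attains the rate $\nu^{1-2^{-k}}$, with constants that depend neither on the curvature of the dual function nor on the number of constraints. We prove matching lower bounds. A single Lagrangian maximizer cannot beat $\sqrt\nu$, no mixture can beat $\nu$, and the exponent $1-2^{-k}$ is optimal for every $k$ among guarantees with such constants.

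## 1 Introduction

Constrained alignment fine-tunes a reference model to maximize a KL-regularized reward while keeping several expected utilities above given thresholds [1, 2, 3]. Dual-based methods reduce it to ordinary alignment. They choose a multiplier, form one composite reward, and train a model on it. Training dominates the cost, so these methods are naturally compared by their number of training runs, or *shots*. The one-shot method of Huang et al. [2] computes the multiplier in the distribution space and trains once. The multi-shot method of Zhang et al. [3] alternates training with dual descent.

The main theorem of [3] (Theorem 3 there) bounds the reward and utility gaps of the multi-shot policy by $O(\sqrt\nu)$, where $\nu$ measures how well the model class approximates all policies. It builds on Elenter et al. [4], and its constant involves the condition number of the dual function. The one-shot policy has the same rate [3, Theorem 4], so this theory shows no gain from further shots. Later work proves last-iterate convergence up to a parametrization bias, for optimistic primal-dual alignment [5] and for dual descent in constrained Markov decision processes [6]. Those results use other measures of bias and further structure of the policy class. Augmented Lagrangian methods [7, 8] recover a single model, but their subproblem is no longer ordinary alignment with a fixed reward.

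A different remedy is to randomize over the iterates of a dual method [9, 10, 11]. The standard bound after $T$ rounds is of order $\nu+T^{-1/2}$, so it reaches $O(\nu)$ only after polynomially many shots. For $m$ constraints, the mixture can afterwards be reduced to $m+1$ models [10]. This leaves the following question.

<p align="center"><i>What accuracy can dual-based alignment reach with <b>a given number of trained models</b>?</i></p>

We determine the optimal exponent of $\nu$ for every number of models.

**Contribution.** Our upper bounds use only the parametrization assumption of [3] and Slater's condition.

- For the policy analyzed in [3, Theorem 3], we remove the strong convexity and perturbed feasibility assumptions, and we remove the condition number from the bound (Theorem 1).
- We propose Constrained Alignment via Residual Dualization (CARD), which returns a mixture of the models it trains. Two shots give gaps $O(\nu)$ (Theorem 2). With $k$ shots the gaps are $O(\nu^{1-2^{-k}})$, uniformly in the curvature and in $m$ (Theorem 3). The output can be made exactly feasible (Corollary 1).
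- We prove that all three rates are optimal (Theorems 4 and 5). The lower bounds hold however many shots are spent on selecting the models.

| Result | Models in output | Reward and utility gaps | Depends on dual curvature | Lower bound |
|---|---|---|---|---|
| [3, Theorem 3] | $1$ | $O(\sqrt\nu)$ | yes | |
| Theorem 1 | $1$ | $O(\sqrt\nu)$ | no | Theorem 4(i) |
| Theorem 2 | $2$ | $O(\nu)$ | yes | Theorem 4(ii) |
| Theorem 3 | $k$ | $O(\nu^{1-2^{-k}})$ | no | Theorem 5 |

Several ingredients come from elsewhere. CARD uses the closed-form dual function as in [2]. Re-solving for a remaining budget on a doubly exponential schedule is known in revenue management and online linear programming [12, 13], and similar schedules appear in batched bandits [14]. There the schedule divides time and corrects sampling noise. Here it divides probability mass and corrects model bias. Lemma 2 uses the variance comparison behind generalized self-concordance [15]. Theorem 5 uses digraphs that Anbalagan et al. [16] built from a theorem of Haight [17] to bound the supports of approximate equilibria.

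## 2 Preliminaries

Section 2.1 recalls the setting of [3], and Section 2.2 collects the facts we need about the distribution space.

### 2.1 Constrained alignment problem

A policy $\pi(\cdot\mid x)$ assigns to each prompt $x\sim\mathcal D$ a distribution on a countable response set $\mathcal Y$. We write $\mathbb E_\pi$ for the expectation over $x\sim\mathcal D$ and $y\sim\pi(\cdot\mid x)$, and set
$$K(\pi\,\|\,\pi'):=\mathbb E_x\big[D_{\rm KL}(\pi(\cdot\mid x)\,\|\,\pi'(\cdot\mid x))\big].$$
The reference model $\pi_{\rm ref}$ has full support. Let $\Pi$ be the set of policies with $K(\pi\|\pi_{\rm ref})<\infty$, and let $\{\pi_\theta\}_{\theta\in\Theta}\subseteq\Pi$ be the model class.

We are given $\beta>0$, a reward $r$, utilities $g_1,\dots,g_m$ and thresholds $b_1,\dots,b_m$. Put $h_i(x,y):=g_i(x,y)-\mathbb E_{y'\sim\pi_{\rm ref}}[g_i(x,y')]-b_i$, and let $M$ bound $|r|$ and every $|h_i|$. Define
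$$J(\pi):=\mathbb E_\pi[r]-\beta K(\pi\,\|\,\pi_{\rm ref}),\qquad H(\pi):=\mathbb E_\pi[h]\in\mathbb R^m .$$
The constrained alignment problem is
$$\operatorname*{maximize}_{\theta\in\Theta}\ J(\pi_\theta)\quad\text{subject to}\quad H(\pi_\theta)\ge0. \tag{P-CA}$$
For $\lambda\in\mathbb R^m$, let $L(\pi,\lambda):=J(\pi)+\lambda^\top H(\pi)$ and $D_{\rm p}(\lambda):=\sup_\theta L(\pi_\theta,\lambda)$. A model attaining this supremum is a *Lagrangian maximizer*, written $\pi^\star_{\rm p}(\lambda)$. A *shot at $\lambda$* is a training run that returns a model $\pi_\theta$ with
$$L(\pi_\theta,\lambda)\ge D_{\rm p}(\lambda)-\epsilon_{\rm app}.$$
This is ordinary alignment with the reward $r+\lambda^\top h$. The main theorem of [3] takes $\epsilon_{\rm app}=0$, and so do we whenever we quote a rate in $\nu$ alone.

**Assumption 1 (Parametrization gap).** For every $\pi\in\Pi$ there is $\theta\in\Theta$ such that, for all $x$,
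$$\|\pi_\theta(\cdot\mid x)-\pi(\cdot\mid x)\|_1\le\nu,$$
$$\big|D_{\rm KL}(\pi_\theta(\cdot\mid x)\|\pi_{\rm ref}(\cdot\mid x))-D_{\rm KL}(\pi(\cdot\mid x)\|\pi_{\rm ref}(\cdot\mid x))\big|\le\nu .$$

**Assumption 2 (Strict feasibility).** There are $\pi_0\in\Pi$ and $\zeta>0$ with $H_i(\pi_0)\ge\zeta$ for all $i$.

Assumption 1 is Assumption 3 of [3], and Assumption 2 follows from Assumption 4 of [3]. We do not use Assumptions 5 and 6 of [3].

### 2.2 Constrained distribution optimization

The benchmark is the same problem over all policies:
$$P^\star:=\max_{\pi\in\Pi}\ J(\pi)\quad\text{subject to}\quad H(\pi)\ge0. \tag{U-CA}$$
For $\lambda\in\mathbb R^m$, define
$$\pi^\star(\lambda)\propto\pi_{\rm ref}\,e^{(r+\lambda^\top h)/\beta},\qquad D(\lambda):=\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}\big[e^{(r+\lambda^\top h)/\beta}\big].$$
Expanding the logarithm gives the Gibbs variational identity
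$$D(\lambda)-L(\pi,\lambda)=\beta K(\pi\,\|\,\pi^\star(\lambda))\qquad(\pi\in\Pi). \tag{1}$$
Hence $D$ is the dual function of (U-CA). Differentiating gives
$$\nabla D(\lambda)=H(\pi^\star(\lambda)),\qquad \nabla^2D(\lambda)=\beta^{-1}\mathbb E_x\operatorname{Cov}_{y\sim\pi^\star(\lambda)}[h].$$

Assumption 2 gives $D(\lambda)\ge J(\pi_0)+\zeta\|\lambda\|_1$ for $\lambda\ge0$, so $D$ has a minimizer $\lambda^\star$ over $\lambda\geq 0$. Let $\pi^\star:=\pi^\star(\lambda^\star)$. The optimality conditions are $H(\pi^\star)\ge0$ and $(\lambda^\star)^\top H(\pi^\star)=0$. Thus $\pi^\star$ solves (U-CA), and $P^\star=D(\lambda^\star)$.

We use the two metrics of [3]:
$$\text{R-OPT}(\pi):=|J(\pi)-J(\pi^\star)|,\qquad \text{U-OPT}(\pi):=\|H(\pi)-H(\pi^\star)\|_\infty .$$
By (1), $J(\pi^\star)-J(\pi)=\beta K(\pi\|\pi^\star)+(\lambda^\star)^\top(H(\pi)-H(\pi^\star))$. Therefore
$$\text{R-OPT}(\pi)\le\beta K(\pi\,\|\,\pi^\star)+\|\lambda^\star\|_1\,\text{U-OPT}(\pi). \tag{2}$$

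Assumption 1 enters our upper bounds only through the next lemma. It is [3, Lemma 3], stated for multipliers of either sign; see Appendix A for the proof.

**Lemma 1 (Error of one shot).** Let Assumption 1 hold, and put $\Delta(\lambda):=(M+\beta+M\|\lambda\|_1)\nu$. Then $0\le D(\lambda)-D_{\rm p}(\lambda)\le\Delta(\lambda)$ for all $\lambda\in\mathbb R^m$. Consequently, the output $\pi$ of a shot at $\lambda$ satisfies $\beta K(\pi\|\pi^\star(\lambda))\le\Delta(\lambda)+\epsilon_{\rm app}$.

## 3 Method and Optimality Analysis

Section 3.1 describes CARD. Sections 3.2, 3.3 and 3.4 treat one, two and $k$ models, respectively.

### 3.1 Constrained alignment via residual dualization

CARD returns a mixture $\bar\pi=\sum_tw_t\pi_t$. To answer a prompt, it draws an index $t$ with probability $w_t$ and generates the whole response from $\pi_t$. Each response therefore needs one model. Every new model is aimed at the utility level that the unassigned probability mass must achieve for the mixture to match $\pi^\star$.

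> **Algorithm 1 (CARD).**
>
> **Input:** masses $1=W_1\ge W_2\ge\dots\ge W_k>W_{k+1}=0$. Put $w_t:=W_t-W_{t+1}$.
>
> **Initialization:** compute $\lambda^\star$, and let $\Lambda:=\{\lambda\in\mathbb R^m:\|\lambda-\lambda^\star\|_1\le\beta/(2M)\}$.
>
> **For** $t=1,\dots,k$:
>
> 1. Residual step: $\ c_t:=\big(\nabla D(\lambda^\star)-\sum_{s<t}w_sH(\pi_s)\big)/W_t$.
> 2. Dual step: $\ \lambda_t\in\operatorname{argmin}_{\lambda\in\Lambda}\{D(\lambda)-\lambda^\top c_t\}$, choosing $\lambda_1=\lambda^\star$.
> 3. Training step: let $\pi_t$ be the output of a shot at $\lambda_t$.
>
> **Output:** $\bar\pi:=\sum_{t=1}^kw_t\pi_t$.

Since $D$ is an explicit expectation under $\pi_{\rm ref}$, the initialization and the dual steps are convex programs in $m$ variables and require no training. A multiplier in $\Lambda$ may have negative entries, which lets CARD correct errors in both directions. For $k=1$, CARD is the one-shot method of [2].

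By Lemma 1, every shot of CARD satisfies
$$K(\pi_t\,\|\,\pi^\star(\lambda_t))\le\kappa,\qquad\text{where}\quad \kappa:=\frac{\big(M+\tfrac32\beta+M\|\lambda^\star\|_1\big)\nu+\epsilon_{\rm app}}{\beta}. \tag{3}$$
We assume $\kappa>0$, since otherwise the first shot returns $\pi^\star$.

### 3.2 Optimality of a single model

We first revisit the policy of [3, Theorem 3]. Let $\bar L:=\sup_{\lambda\in\mathbb R^m}\max_i\partial_i^2D(\lambda)$. The Hessian formula gives $\bar L\le M^2/\beta$.

**Theorem 1 (Reward and utility optimality: single model).** Let Assumptions 1 and 2 hold. For every $\lambda^\star_{\rm p}\in\operatorname{argmin}_{\lambda\ge0}D_{\rm p}(\lambda)$ and every Lagrangian maximizer $\pi=\pi_{\rm p}^\star(\lambda^\star_{\rm p})$,
$$\text{U-OPT}(\pi)\le2\sqrt{2\bar L\,\Delta(\lambda^\star_{\rm p})},\qquad \text{R-OPT}(\pi)\le2\|\lambda^\star_{\rm p}\|_1\sqrt{2\bar L\,\Delta(\lambda^\star_{\rm p})}+\Delta(\lambda^\star_{\rm p}).$$

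The proof is in Appendix B.1. The square-root terms of [3, Theorem 3] have $L_{\rm D}+L_{\rm D}^2/\mu^\star_{\rm D}$ in place of $2\bar L$, where $L_{\rm D}\ge\bar L$ is the smoothness constant of $D$ and $\mu^\star_{\rm D}\le L_{\rm D}$ is its local strong convexity modulus. Our constant is never larger, and it stays bounded as $\mu^\star_{\rm D}\to0$.

### 3.3 Optimality of the two-shot scheme

Let $\mu$ be the smallest *positive* eigenvalue of $\nabla^2D(\lambda^\star)$, and put
$$\chi:=2M\sqrt{m/(\beta\mu)} .$$
The Hessian may be singular. We exclude only the case where it is zero, in which $H$ is constant on $\Pi$ and the constraints play no role. Under the assumptions of [3], $\mu=\mu^\star_{\rm D}$.

**Theorem 2 (Reward and utility optimality: two-shot scheme).** Let Assumptions 1 and 2 hold. Run CARD with $k=2$ and $W_2=\min\{1,9\chi\sqrt\kappa\}$. Then
$$\text{U-OPT}(\bar\pi)\le13M\chi\,\kappa,\qquad \text{R-OPT}(\bar\pi)\le\big(90\beta+13M\chi\|\lambda^\star\|_1\big)\kappa,$$
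and $K(\bar\pi\,\|\,\pi^\star)\le90\kappa$.

The proof is in Appendix B.3. Theorem 2 improves both gaps of [3, Theorem 3] from order $\sqrt\nu$ to order $\nu$, and it is also linear in $\epsilon_{\rm app}$.

The mechanism is as follows. The first model misses the target utilities by order $\sqrt\kappa$. A second model, with weight of order $\sqrt\kappa$ and a bounded shift of the multiplier, cancels this error. Its own error of order $\sqrt\kappa$ is multiplied by its weight. The KL cost of adding it is quadratic in the weight, so it is also of order $\kappa$.

### 3.4 Optimality of the multi-shot scheme

The constant $\chi$ is large when the constraints are numerous, nearly redundant, or concern rare events. A few more shots remove it.

**Theorem 3 (Reward and utility optimality: multi-shot scheme).** Let Assumptions 1 and 2 hold, and let $\kappa\le1$ and $k\ge1$. Run CARD with
$$W_t=2^{1-t}\gamma^{\,1-2^{t-1}}\quad(1\le t\le k),\qquad\gamma:=\kappa^{-2^{-k}} .$$
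Then
$$K(\bar\pi\,\|\,\pi^\star)+\frac{\text{U-OPT}(\bar\pi)}{2M}\le17\,\kappa^{1-2^{-k}} . \tag{4}$$
In particular,
$$\text{U-OPT}(\bar\pi)\le34M\kappa^{1-2^{-k}},\qquad \text{R-OPT}(\bar\pi)\le17\max\{\beta,2M\|\lambda^\star\|_1\}\,\kappa^{1-2^{-k}} .$$

The proof is in Appendix B.4. The exponents are $\frac12,\frac34,\frac78,\dots$, and the bounds involve neither $\mu$ nor $m$. If $\kappa\le\frac12$ and $k\ge\log_2\log_2(1/\kappa)$, then $\gamma\le2$ and the right side of (4) is at most $34\kappa$.

Tightening the thresholds gives exact feasibility at the same rate; see Appendix B.5.

**Corollary 1 (Exact feasibility).** Let Assumptions 1 and 2 hold. Put $R:=2(P^\star-J(\pi_0))/\zeta$, and define $\tilde\kappa$ as in (3) with $R$ in place of $\|\lambda^\star\|_1$. Suppose that $\delta:=34M\tilde\kappa^{1-2^{-k}}\le\zeta/2$. Run CARD with the masses of Theorem 3 for $\tilde\kappa$, and with $\lambda^\star$ replaced by a minimizer of $D(\lambda)-\delta\|\lambda\|_1$ over $\lambda\ge0$. Then
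$$H(\bar\pi)\ge0,\qquad J(\bar\pi)\ge P^\star-17(\beta+4MR)\,\tilde\kappa^{1-2^{-k}} .$$

## 4 Lower Bounds

Call an instance *$\nu$-regular* if it satisfies Assumptions 1 and 2 with gap $\nu$ and has the following properties:

- there is one prompt and there are finitely many responses;
- $\beta=1$, $M\le3$, $\|\lambda^\star\|_1\le1$ and $\nabla^2D(\lambda^\star)\succ0$;
- the model class is compact and contains $\pi_{\rm ref}$.

On such an instance Lagrangian maximizers exist, and exact training gives $\kappa\le7.5\nu$.

**Theorem 4 (Limits on well-conditioned problems).** Let $0<\nu\le1/5$. Each of the following statements holds on some $\nu$-regular instance with $m=1$ and $D''(\lambda^\star)=1$.

(i) Every Lagrangian maximizer $\pi$, at every $\lambda\in\mathbb R$, has $\text{U-OPT}(\pi)\ge\sqrt{\nu/2}$. Moreover, either $H(\pi)\le-\sqrt{\nu/2}$ or $J(\pi)\le P^\star-\sqrt{\nu/2}$.

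(ii) Every mixture $\bar\pi$ of models has $\text{R-OPT}(\bar\pi)+\text{U-OPT}(\bar\pi)\ge\nu/2$.

The proof is in Appendix C.2. Part (i) shows that no dual update rule or stopping rule improves the rate of Theorem 1, as long as the output is one Lagrangian maximizer. Together with part (ii), it shows that Theorem 2 attains the best possible order with the fewest possible shots.

**Theorem 5 (Limits of $k$ models).** Let $0<\nu\le1/5$ and $k\ge1$. There is a $\nu$-regular instance on which every mixture $\bar\pi$ of at most $k$ Lagrangian maximizers, with arbitrary weights and arbitrary multipliers in $\mathbb R^m$, satisfies
$$\text{R-OPT}(\bar\pi)+\text{U-OPT}(\bar\pi)\ge2^{-11}\,\nu^{1-2^{-k}} .$$

The proof is in Appendix C.3. Theorem 5 matches Theorem 3 up to an absolute constant, for all $k$ at once. Hence $\log_2\log_2(1/\nu)\pm O(1)$ maximizers are necessary and sufficient for gaps $O(\nu)$ uniformly over $\nu$-regular instances. The case $k=2$ shows that $\chi$ in Theorem 2 cannot be replaced by an absolute constant.

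## 5 Conclusion

The rate $\sqrt\nu$ in dual-based alignment is the price of deploying a single Lagrangian maximizer. One corrective model, used with small probability, gives the optimal rate $\nu$. When the constants may not depend on the dual curvature or on the number of constraints, the optimal rate with $k$ maximizers is $\nu^{1-2^{-k}}$.

**Limitations:** The rates beyond $\sqrt\nu$ hold for mixtures, which need not lie in the model class and require storing $k$ models. As in the main theorem of [3], expectations are exact, and we report no experiments. The instance in Theorem 5 has a very large number of constraints, and we do not determine the optimal dependence on $m$ and $\mu$. Theorems 4(i) and 5 do not cover other training objectives, such as augmented Lagrangians.

**Broader impacts:** Fewer training runs make it cheaper to meet utility requirements accurately. The guarantees hold in expectation over the mixture, so its components should not be deployed separately on the strength of these results.

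---

# Supplementary Materials

We use joint convexity of $K$, Pinsker's inequality, and the Donsker–Varadhan inequality: for bounded $f$,
$$\mathbb E_\pi[f]\le K(\pi\,\|\,q)+\mathbb E_x\log\mathbb E_{y\sim q}[e^f]. \tag{5}$$

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Identity (1) gives $D_{\rm p}\le D$. Apply Assumption 1 to $\pi^\star(\lambda)$ to obtain a model $\pi_\theta$. Since $|r+\lambda^\top h|\le M+M\|\lambda\|_1$,
$$D(\lambda)-L(\pi_\theta,\lambda)=L(\pi^\star(\lambda),\lambda)-L(\pi_\theta,\lambda)\le(M+M\|\lambda\|_1)\nu+\beta\nu .$$
Hence $D(\lambda)-D_{\rm p}(\lambda)\le\Delta(\lambda)$. The last claim follows from (1) and the definition of a shot. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Write $\lambda=\lambda^\star_{\rm p}$ and $\Delta=\Delta(\lambda)$. Feasibility of $\pi^\star$, optimality of $\lambda$ for $D_{\rm p}$, and Lemma 1 give
$$D(\lambda)\ge L(\pi^\star,\lambda)\ge P^\star=D(\lambda^\star)\ge D_{\rm p}(\lambda^\star)\ge D_{\rm p}(\lambda)=L(\pi,\lambda)\ge D(\lambda)-\Delta. \tag{6}$$
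Let $\pi'\in\{\pi,\pi^\star\}$, and let $\mathbf e_i$ be a coordinate vector. For all $s\in\mathbb R$,
$$D(\lambda)-\Delta+sH_i(\pi')\le L(\pi',\lambda+s\mathbf e_i)\le D(\lambda+s\mathbf e_i)\le D(\lambda)+s\,\partial_iD(\lambda)+\tfrac12\bar Ls^2 .$$
Optimizing over $s$ yields $|H_i(\pi')-\partial_iD(\lambda)|\le\sqrt{2\bar L\Delta}$. The triangle inequality gives the bound on U-OPT.

By (6), $|L(\pi,\lambda)-L(\pi^\star,\lambda)|\le\Delta$. Hence $\text{R-OPT}(\pi)\le\Delta+\|\lambda\|_1\text{U-OPT}(\pi)$. ∎

### B.2 Normalization and a bias inequality

Let $U:=\{u\in\mathbb R^m:\|u\|_1\le1\}$ and $\phi:=h/(2M)$. Define
$$\lambda(u):=\lambda^\star+\frac{\beta u}{2M},\qquad q_u:=\pi^\star(\lambda(u))\propto\pi^\star e^{u^\top\phi},\qquad d(\pi):=\mathbb E_\pi[\phi]-\mathbb E_{\pi^\star}[\phi],$$
$$A(u):=\mathbb E_x\log\mathbb E_{y\sim\pi^\star}[e^{u^\top\phi}]-u^\top\mathbb E_{\pi^\star}[\phi]=K(\pi^\star\,\|\,q_u).$$
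Then $\Lambda=\lambda(U)$ and $\text{U-OPT}(\pi)=2M\|d(\pi)\|_\infty$. The function $A$ is convex and nonnegative, with $A(0)=0$ and $\nabla A(u)=d(q_u)$. Its Bregman divergence is
$$B(v,u):=A(v)-A(u)-(v-u)^\top d(q_u).$$

Write $\lambda_t=\lambda(u_t)$. Since $\sum_{s<t}w_s=1-W_t$, the dual step of CARD is equivalent to
$$u_t\in\operatorname*{argmin}_{u\in U}\Big\{\sum_{s<t}w_s\,u^\top d(\pi_s)+W_tA(u)\Big\}. \tag{7}$$
By (3), Pinsker's inequality and $|\phi_i|\le\frac12$,
$$K(\pi_t\,\|\,q_{u_t})\le\kappa,\qquad\|d(\pi_t)-d(q_{u_t})\|_\infty\le\sqrt{\kappa/2}. \tag{8}$$

The next lemma bounds the error of a shot in a given direction by the curvature of $A$ in that same direction.

**Lemma 2 (Bias and curvature).** Let $u,v\in U$, $0<s\le1$, and $K(\pi\|q_u)\le\kappa$. Then
$$B(v,u)\ge\tfrac14(v-u)^\top\nabla^2A(u)(v-u), \tag{9}$$
$$\big|(v-u)^\top(d(\pi)-d(q_u))\big|\le\frac\kappa s+4s\,B(v,u). \tag{10}$$

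*Proof.* Let $f:=(v-u)^\top\phi$, so that $|f|\le1$. For $a\in\mathbb R$, set
$$\psi(a):=\mathbb E_x\log\mathbb E_{y\sim q_u}[e^{af}]-a\,\mathbb E_{q_u}[f].$$
Then $\psi(0)=\psi'(0)=0$, $\psi(1)=B(v,u)$, and $\psi''(0)=(v-u)^\top\nabla^2A(u)(v-u)$.

The quantity $\psi''(a)$ is the expected conditional variance of $f$ under $q_{u+a(v-u)}$. The density of this policy with respect to $q_u$ lies in $[e^{-2|a|},e^{2|a|}]$. Since $\operatorname{Var}(f)=\min_c\mathbb E(f-c)^2$,
$$e^{-2|a|}\psi''(0)\le\psi''(a)\le e^{2|a|}\psi''(0).$$
Taylor's formula $\psi(a)=a^2\int_0^1(1-t)\psi''(at)\,dt$ now gives
$$\psi(1)\ge\frac{1+e^{-2}}4\,\psi''(0),\qquad\psi(\pm s)\le s^2\,\frac{e^2-3}4\,\psi''(0).$$
The first inequality proves (9). Since $e^2-3\le4(1+e^{-2})$, we also get $\psi(\pm s)\le4s^2B(v,u)$. Applying (5) to $\pm sf$ gives
$$\pm s\big(\mathbb E_\pi[f]-\mathbb E_{q_u}[f]\big)\le\kappa+\psi(\pm s),$$
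which proves (10). ∎

### B.3 Proof of Theorem 2

Put $w:=W_2$ and $q:=q_{u_2}$. We have $u_1=0$ and $q_0=\pi^\star$. By (7), $u_2$ minimizes
$$G(u):=(1-w)\,u^\top d(\pi_1)+wA(u)$$
over $U$. Apply (10) with $u=0$, $v=u_2$ and $s=w/8$. This gives
$$0=G(0)\ge G(u_2)\ge-\frac{8\kappa}w+\frac w2A(u_2),$$
and therefore
$$A(u_2)\le16\kappa/w^2 . \tag{11}$$

**(i) Optimality of constraints.** We claim that
$$(1-w)\,d(\pi_1)+w\,d(q)=0. \tag{12}$$
If $w=1$, then $G=A$, so $A(u_2)=0$ and $q=\pi^\star$ for almost every prompt. Thus (12) holds.

Suppose that $w=9\chi\sqrt\kappa<1$. The matrix $\Sigma:=\nabla^2A(0)=\beta\nabla^2D(\lambda^\star)/(4M^2)$ has smallest positive eigenvalue $m/\chi^2$. Let $u'$ be the orthogonal projection of $u_2$ onto the range of $\Sigma$. Since $u_2-u'\in\ker\Sigma$ and $\pi^\star$ has full support, $(u_2-u')^\top\phi(x,\cdot)$ is constant for almost every $x$. Hence $q_{u'}=q$ for almost every prompt, and $G(u')=G(u_2)$. By (9) and (11),
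$$\|u'\|_1^2\le m\|u'\|_2^2\le\chi^2\,u_2^\top\Sigma u_2\le4\chi^2A(u_2)\le\frac{64\chi^2\kappa}{w^2}=\frac{64}{81}.$$
So $u'$ is a minimizer of $G$ in the interior of $U$. The condition $\nabla G(u')=0$ is (12).

By (12), $d(\bar\pi)=w\,(d(\pi_2)-d(q))$. Then (8) gives
$$\text{U-OPT}(\bar\pi)\le2Mw\sqrt{\kappa/2}\le9\sqrt2\,M\chi\kappa\le13M\chi\kappa .$$

**(ii) Optimality of objective.** The ratio $\varrho:=q/\pi^\star$ lies in $[1/e,e]$, because $|u_2^\top\phi|\le\frac12$. On this interval,
$$\varrho-1-\log\varrho=\int_1^\varrho\frac{t-1}t\,dt\ge\frac{(\varrho-1)^2}{2e}.$$
The left side has expectation $A(u_2)$ under $\pi^\star$. Let $\bar q:=(1-w)\pi^\star+wq$. By (11),
$$\mathbb E_{\pi^\star}\big[(\bar q/\pi^\star-1)^2\big]=w^2\,\mathbb E_{\pi^\star}[(\varrho-1)^2]\le2e\,w^2A(u_2)\le32e\kappa .$$
The function $f:=\log(\bar q/\pi^\star)$ is bounded. Applying (5) to $2f$ and using $\log(1+a)\le a$, we get
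$$2\,\mathbb E_{\bar\pi}[f]\le K(\bar\pi\|\pi^\star)+32e\kappa .$$
Joint convexity and (8) give $K(\bar\pi\|\bar q)\le\kappa$. Therefore
$$K(\bar\pi\|\pi^\star)=K(\bar\pi\|\bar q)+\mathbb E_{\bar\pi}[f]\le\kappa+\tfrac12K(\bar\pi\|\pi^\star)+16e\kappa .$$
All terms are finite, so $K(\bar\pi\|\pi^\star)\le(2+32e)\kappa\le90\kappa$. The bound on R-OPT follows from (2). ∎

### B.4 Proof of Theorem 3

Let $\ell(\pi,u):=u^\top d(\pi)-K(\pi\|\pi^\star)$. Identity (1) becomes $A(u)-\ell(\pi,u)=K(\pi\|q_u)$. For $1\le t\le k+1$, define
$$\Phi_t(u):=\sum_{s<t}w_s\,\ell(\pi_s,u)+W_tA(u),\qquad V_t:=\min_{u\in U}\Phi_t(u).$$
Then $V_1=0$. Since $W_{k+1}=0$ and $K$ is convex,
$$-V_{k+1}=\sum_{t=1}^kw_tK(\pi_t\|\pi^\star)+\|d(\bar\pi)\|_\infty\ge K(\bar\pi\|\pi^\star)+\frac{\text{U-OPT}(\bar\pi)}{2M}. \tag{13}$$

**(i) Loss in one round.** Fix $t\le k$, and put $\xi_t:=d(\pi_t)-d(q_{u_t})$. By (7), $u_t$ minimizes $\Phi_t$ over $U$. The function $\Phi_t-W_tA$ is affine, so first-order optimality gives
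$$\Phi_t(u)\ge V_t+W_tB(u,u_t)\qquad(u\in U).$$
By the definitions of $\ell$ and $B$,
$$A(u)-\ell(\pi_t,u)=K(\pi_t\|q_{u_t})+B(u,u_t)-(u-u_t)^\top\xi_t .$$
We have $\Phi_{t+1}=\Phi_t-w_t\,(A-\ell(\pi_t,\cdot))$. Combining the last two displays with (8), we obtain for all $u\in U$
$$\Phi_{t+1}(u)\ge V_t-w_t\kappa+W_{t+1}B(u,u_t)+w_t(u-u_t)^\top\xi_t . \tag{14}$$

For $t<k$, apply (10) with $s=W_{t+1}/(4W_t)$ and use $w_t\le W_t$:
$$w_t\,|(u-u_t)^\top\xi_t|\le4\kappa\frac{W_t^2}{W_{t+1}}+W_{t+1}B(u,u_t).$$
The Bregman terms cancel in (14), which leaves
$$V_{t+1}\ge V_t-w_t\kappa-4\kappa W_t^2/W_{t+1}.$$
For $t=k$, use $\|u-u_k\|_1\le2$ and (8) in (14) to get
$$V_{k+1}\ge V_k-w_k\kappa-W_k\sqrt{2\kappa}.$$

**(ii) Summation.** Since $\sum_tw_t=1$,
$$-V_{k+1}\le\kappa+4\kappa\sum_{t<k}\frac{W_t^2}{W_{t+1}}+W_k\sqrt{2\kappa}.$$
We have $\gamma\ge1$, so the chosen masses decrease from $W_1=1$. They satisfy $W_t^2/W_{t+1}=2^{2-t}\gamma$ for $t<k$, and $W_k=2^{1-k}\gamma\sqrt\kappa$. Hence
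$$-V_{k+1}\le\kappa+16(1-2^{1-k})\gamma\kappa+\sqrt2\cdot2^{1-k}\gamma\kappa\le17\gamma\kappa .$$
Together with (13), this proves (4). The remaining bounds follow from (4) and (2). ∎

### B.5 Proof of Corollary 1

For $\lambda\ge0$ we have $D(\lambda)-\delta\|\lambda\|_1\ge J(\pi_0)+\frac\zeta2\|\lambda\|_1$. So a minimizer $\tilde\lambda$ exists. The minimum is at most $D(\lambda^\star)=P^\star$, which gives $\|\tilde\lambda\|_1\le R$. For $\tilde\pi:=\pi^\star(\tilde\lambda)$, the optimality conditions are
$$H_i(\tilde\pi)\ge\delta\ \text{ for all }i,\qquad\tilde\lambda^\top H(\tilde\pi)=\delta\|\tilde\lambda\|_1 .$$

The proof of (4) does not use the optimality of $\lambda^\star$. It uses only $\pi^\star=\pi^\star(\lambda^\star)$ and the bound (3) on each shot. It therefore applies to $(\tilde\lambda,\tilde\pi,\tilde\kappa)$, where $\tilde\kappa\le1$ because $\delta\le\zeta/2\le M/2$. We obtain
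$$\|H(\bar\pi)-H(\tilde\pi)\|_\infty\le\delta,\qquad K(\bar\pi\|\tilde\pi)\le\delta/(2M).$$
Thus $H(\bar\pi)\ge0$ and $\tilde\lambda^\top H(\bar\pi)\le2\delta R$. By (1) and $D(\tilde\lambda)\ge P^\star$,
$$J(\bar\pi)=D(\tilde\lambda)-\beta K(\bar\pi\|\tilde\pi)-\tilde\lambda^\top H(\bar\pi)\ge P^\star-\frac{\beta\delta}{2M}-2\delta R .$$
Substituting the value of $\delta$ proves the claim. ∎

## C Proofs in Section 4

Throughout, $\tau:=\nu/2\le1/10$, and ${\rm kl}(a\|b)$ is the KL divergence between Bernoulli distributions.

### C.1 Construction of the model class

Let $\mathcal Y_0$ be a finite set with a full-support distribution $\rho$, a reward $r_0$ and utilities $g$. Let $\mathcal C$ be a closed, possibly empty, set of distributions on $\mathcal Y_0$. Define an instance with one prompt, $\beta=1$, $b=0$, and
$$\mathcal Y=\mathcal Y_0\times\{0,1\},\qquad\pi_{\rm ref}=\rho\otimes{\rm Ber}(\tau),\qquad r(y,z)=r_0(y)-2z .$$
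The utilities do not depend on $z$. Hence
$$\pi^\star(\lambda)=\rho_\lambda\otimes{\rm Ber}(\tau'),\qquad\rho_\lambda\propto\rho\,e^{r_0+\lambda^\top h},\qquad\frac\tau{\tau'}=e^2(1-\tau)+\tau\in[6.7,e^2].$$
The model class is the union of
$$\mathcal B:=\{\pi:\ \pi(y,1)\ge\tau\,(\pi(y,0)+\pi(y,1))\ \text{ for all }y\}$$
and the set of policies whose $\mathcal Y_0$-marginal lies in $\mathcal C$. We take $\Theta$ to be this set of probability vectors. It is compact and contains $\pi_{\rm ref}$.

**Lemma 3 (Prescribing the maximizers).** This instance satisfies Assumption 1. Moreover, for every $\lambda\in\mathbb R^m$:

(a) every $\pi\in\mathcal B$ has $K(\pi\|\pi^\star(\lambda))>\tau$;

(b) every Lagrangian maximizer $\pi$ at $\lambda$ has $K(\pi\|\pi^\star(\lambda))\le2\tau$;

(c) if some $\sigma\in\mathcal C$ has $K(\sigma\|\rho_\lambda)\le\tau$, then every Lagrangian maximizer at $\lambda$ has its marginal in $\mathcal C$.

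*Proof.* Given any $\pi$, keep its $\mathcal Y_0$-marginal and replace $\pi(z=1\mid y)$ by $\max\{\pi(z=1\mid y),\tau\}$. The new policy lies in $\mathcal B$, at $\ell_1$-distance at most $2\tau=\nu$ from $\pi$. By the chain rule, the divergence from $\pi_{\rm ref}$ changes by at most
$$\max_{0\le a\le\tau}{\rm kl}(a\|\tau)=-\log(1-\tau)\le\nu .$$
So Assumption 1 holds.

A policy $\pi\in\mathcal B$ has $\pi(z=1)\ge\tau>\tau'$. By data processing,
$$K(\pi\|\pi^\star(\lambda))\ge{\rm kl}(\tau\|\tau')\ge\tau\Big(\log\frac\tau{\tau'}-1+\frac{\tau'}\tau\Big)\ge\tau\Big(\log6.7-1+\frac1{6.7}\Big)>\tau .$$
This proves (a).

By (1), the Lagrangian maximizers at $\lambda$ are the models that minimize $K(\cdot\|\pi^\star(\lambda))$. The model $\rho_\lambda\otimes{\rm Ber}(\tau)\in\mathcal B$ has divergence ${\rm kl}(\tau\|\tau')\le\tau\log(\tau/\tau')\le2\tau$, which proves (b). In case (c), the model $\sigma\otimes{\rm Ber}(\tau')$ has divergence at most $\tau$. By (a), no maximizer then lies in $\mathcal B$. ∎

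### C.2 Proof of Theorem 4

Take $\mathcal Y_0=\{-1,1\}$, $\rho$ uniform, $g(y)=y$ and $r_0(y)=-y$. Then $h=y$, $M=3$, and $D(\lambda)=\log\cosh(\lambda-1)$ up to an additive constant. So $\lambda^\star=1$, $D''(\lambda^\star)=1$ and $H(\pi^\star)=0$. A policy supported on $y=1$ is strictly feasible. The instance is thus $\nu$-regular for every closed $\mathcal C$. By (1),
$$P^\star-J(\pi)=K(\pi\|\pi^\star)+H(\pi). \tag{15}$$

**(i)** Let $\mathcal C:=\{\sigma:|\mathbb E_\sigma[y]|\ge\sqrt\tau\}$. Fix $\lambda$, and let $a$ be the mean of $\rho_\lambda$. If $|a|\ge\sqrt\tau$, then $\rho_\lambda\in\mathcal C$. Otherwise, by symmetry, assume $0\le a<\sqrt\tau$, and let $\sigma$ have mean $\sqrt\tau$. Bounding KL by the chi-square divergence,
$$K(\sigma\|\rho_\lambda)\le\frac{(\sqrt\tau-a)^2}{1-a^2}\le\frac{\tau(1-a)^2}{1-a^2}\le\tau .$$
In both cases Lemma 3(c) applies, so every maximizer has $|H(\pi)|\ge\sqrt\tau$. If $H(\pi)\ge\sqrt\tau$, then (15) gives $J(\pi)\le P^\star-\sqrt\tau$.

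**(ii)** Let $\mathcal C=\emptyset$. The model class $\mathcal B$ is convex, so every mixture has $K(\bar\pi\|\pi^\star)>\tau$ by Lemma 3(a). By (15), $\text{R-OPT}(\bar\pi)+\text{U-OPT}(\bar\pi)\ge K(\bar\pi\|\pi^\star)>\tau$. ∎

### C.3 Proof of Theorem 5

We use the following published result.

**Lemma 4 (Anbalagan et al. [16, Theorem 4.4]).** For all positive integers $k$ and $n$, there is a finite digraph with two properties. It has no directed cycle of length at most $k$, and in particular no loop. For every set $S$ of at most $n$ vertices, some vertex has an arc to each member of $S$.

Put $\gamma:=\tau^{-2^{-k}}$ and $\varepsilon:=2^{-10}\gamma\tau$. Then $2^{-11}\nu^{1-2^{-k}}\le\varepsilon\le2^{-10}$, so it suffices to prove the lower bound $\varepsilon$. If $\gamma\le2^{10}$, then $\varepsilon\le\tau$ and Theorem 4(ii) applies. Assume from now on that $\gamma>2^{10}$.

**(i) The instance.** Define
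$$\omega_t:=2^{t-1}\gamma^{\,1-2^{t-1}}\quad(1\le t\le k+1),\qquad p_t:=\frac\varepsilon{\omega_{t+1}},\quad a_t:=\frac{8\varepsilon}{\omega_t}\quad(1\le t\le k).$$
Then $\omega_1=1$, $\omega_{t+1}\le\omega_t/8$, $\omega_{t+1}/\omega_t^2=2^{2-t}/\gamma$ and $\omega_{k+1}=2^k\gamma\tau$. It follows that
$$2\varepsilon\le p_t\le2^{-10},\qquad a_t\le p_t,\qquad\sum_{t=1}^k\frac{4a_t^2}{p_t}=\frac{256\,\varepsilon}\gamma\sum_{t=1}^k2^{2-t}\le\tau . \tag{16}$$

Let $\Gamma:=(1+\log k)/\varepsilon$, and choose $n$ with $\varepsilon\sqrt n\ge1+\sqrt{\Gamma/2}$. Take a digraph from Lemma 4, with vertex set $\mathcal V$. Let $\mathcal Y_0:=\{0,1\}^{\mathcal V\times\{1,\dots,k\}}$. For a distribution $\sigma$ on $\mathcal Y_0$ or on $\mathcal Y$, write $\sigma[v,t]:=\sigma(y_{v,t}=1)$.

Let $\rho$ be the product distribution with $\rho[v,t]=p_t$. Set $r_0=0$ and $g_{v,t}=-y_{v,t}$, so that $h_{v,t}=p_t-y_{v,t}$. Let $\mathcal C:=\bigcup_{v\in\mathcal V}\mathcal C_v$, where $\sigma\in\mathcal C_v$ means that, for all $t$,
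$$\sigma[v,t]\ge p_t-\varepsilon+a_t,\qquad\sigma[v',t]\ge p_t-\varepsilon\ \text{ whenever there is no arc }v\to v' . \tag{17}$$

Apply the construction of Appendix C.1. A policy supported on $y=0$ is strictly feasible. The Hessian of $D$ is diagonal and positive definite, and $\nabla D(0)=0$, so $\lambda^\star=0$. The instance is therefore $\nu$-regular, and
$$\text{R-OPT}(\pi)=K(\pi\|\pi^\star),\qquad\text{U-OPT}(\pi)=\max_{v,t}|\pi[v,t]-p_t| .$$

**(ii) Structure of the maximizers.** We claim that every Lagrangian maximizer $\pi$ either has its marginal in $\mathcal C$ or satisfies $K(\pi\|\pi^\star)\ge\Gamma$.

Let $\pi$ be a maximizer at $\lambda$. The distribution $\rho_\lambda$ is a product. Put
$$S:=\{v\in\mathcal V:\ |\rho_\lambda[v,t]-p_t|>\varepsilon\text{ for some }t\}.$$

Suppose that $|S|\le n$. Choose $v$ with an arc to each member of $S$. There are no loops, so $v\notin S$. Let $\sigma$ be the product distribution obtained from $\rho_\lambda$ by raising the mean of coordinate $(v,t)$ by $a_t$, for each $t$. By (16), $\rho_\lambda[v,t]\in[p_t/2,3p_t/2]$, so $\sigma$ is well defined. It satisfies (17), because a vertex that receives no arc from $v$ lies outside $S$. The inequality ${\rm kl}(p+a\|p)\le a^2/(p(1-p))$ and (16) give
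$$K(\sigma\|\rho_\lambda)\le\sum_{t=1}^k\frac{4a_t^2}{p_t}\le\tau .$$
By Lemma 3(c), the marginal of $\pi$ lies in $\mathcal C$.

Suppose instead that $|S|>n$. The divergence from a product distribution $Q$ is at least the sum of the marginal divergences. With Pinsker's inequality, this gives
$$K(\pi\|Q)\ge2\sum_{v,t}(\pi[v,t]-Q[v,t])^2 . \tag{18}$$
Take $Q=\pi^\star(\lambda)$ and use Lemma 3(b). The mean vectors of $\pi$ and $\rho_\lambda$ are then at Euclidean distance at most $1$. The mean vectors of $\rho_\lambda$ and $\rho$ are at distance more than $\varepsilon\sqrt n$. Now (18) with $Q=\pi^\star$ gives $K(\pi\|\pi^\star)\ge2(\varepsilon\sqrt n-1)^2\ge\Gamma$. This proves the claim.

**(iii) Weights of an accurate mixture.** Suppose that $\bar\pi=\sum_sw_s\pi_s$ is a mixture of at most $k$ maximizers, with positive weights, and that $\text{R-OPT}(\bar\pi)+\text{U-OPT}(\bar\pi)<\varepsilon$. Since $K(\pi_s\|\bar\pi)\le\log(1/w_s)$,
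$$\sum_sw_sK(\pi_s\|\pi^\star)=K(\bar\pi\|\pi^\star)+\sum_sw_sK(\pi_s\|\bar\pi)\le1+\log k .$$
By part (ii), the components whose marginal is outside $\mathcal C$ have total weight $F\le(1+\log k)/\Gamma=\varepsilon$.

Let $\pi_1,\dots,\pi_l$ be the other components, where $1\le l\le k$. Choose $v_s$ such that the marginal of $\pi_s$ lies in $\mathcal C_{v_s}$. These vertices number at most $k$, so they induce an acyclic subgraph. We can therefore order the components so that there is no arc $v_s\to v_t$ for $s\le t$. Repeated vertices are placed consecutively, which is allowed because there are no loops.

Put $W_t:=\sum_{s=t}^lw_s$, with $W_{l+1}=0$. Keeping only the components $s\le t$ and using (17),
$$p_t+\varepsilon>\bar\pi[v_t,t]\ge(1-F-W_{t+1})(p_t-\varepsilon)+w_ta_t\ge p_t-\varepsilon-p_t(F+W_{t+1})+w_ta_t .$$
Since $p_tF\le\varepsilon$, this yields
$$w_ta_t\le3\varepsilon+p_tW_{t+1}. \tag{19}$$

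We show by backward induction that $W_t\le\frac58\omega_t$. This holds for $t=l+1$. If it holds for $t+1$, then $p_tW_{t+1}\le\varepsilon$, and (19) gives $w_t\le4\varepsilon/a_t=\omega_t/2$. Hence $W_t\le\omega_t/2+\omega_{t+1}\le\frac58\omega_t$.

At $t=1$ we obtain $1=F+W_1\le\varepsilon+\frac58<1$, a contradiction. ∎
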